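# Projection Capture without Smoothness: A Short Proof of the RP-CIT Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

RP-CIT, due to Jin, Chen, Li and Teng, tests conditional independence of two random vectors by running a scalar test on $k$ random projections and applying a Bonferroni correction. Their power theorem says that a random projection retains the dependence with some probability $\pi>0$, and that the limiting Type II error is at most $(1-\pi)^k$. This note gives a short proof under weaker assumptions. It rests on two observations: (i) distinct characteristic functions differ on an open set, and (ii) the Monte Carlo reference index is nonnegative with mean $O(1/n)$. These replace the original continuity analysis of projected conditional distribution functions and the Hilbert-space concentration bound. The Type I error theorem is also derived from the same scalar null limit as in the original. For nonnegative smoothing kernels, we further prove the scalar consistency that the power theorem takes as a hypothesis.

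## 1 Introduction

This note concerns the theory of a conditional independence (CI) test for vector-valued data. For $X\in\mathbb R^{d_x}$, $Y\in\mathbb R^{d_y}$ and $Z\in\mathbb R$, the hypotheses are

$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{versus}\qquad H_1: X\not\perp\!\!\!\perp Y\mid Z.$$

The RP-CIT procedure of Jin et al. [9] projects $X$ and $Y$ onto $k$ random pairs of directions and applies the scalar test CIT of Cai et al. [3] to each pair. It has two guarantees. Its asymptotic level [9, Theorem 2.2] follows quickly from the null limit of CIT. Its power bound [9, Theorem 2.5] is the more substantial result and is our main subject.

The proof of the power bound in [9], the only one we know, passes through seven auxiliary statements. It finds one informative projection and then enlarges it to a neighborhood by proving that the population CIT index is continuous. That step uses smoothness and domination conditions on the densities. It then bounds the Monte Carlo critical value by concentration in a Hilbert space.

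Both steps can be avoided. Under $H_1$, the law of $(X,Y,Z)$ differs from the conditionally independent law with the same conditional marginals. Their ordinary characteristic functions therefore differ on an open set, which gives an open set of informative projections at once. The Monte Carlo step needs only Markov's inequality, applied to the number of large reference values.

The contributions are the following.

- We prove the power theorem in full from one elementary lemma, which is also proved here. Two of the three density conditions in [9] are dropped.
- We give a condensed form of the level argument of [9], so that both guarantees are covered.
- We verify the consistency hypothesis for nonnegative kernels, and recover the growing-$k$ result of [9] under the weaker density condition. Neither extension is needed for the main proof.

## 2 RP-CIT and its guarantees

Section 2.1 fixes notation, Section 2.2 recalls the procedure, and Section 2.3 states the theorems.

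### 2.1 Notation

The observations $(X_i,Y_i,Z_i)$, $i\le n$, are independent copies of $(X,Y,Z)\sim P$. Write $\mu_z$ and $\nu_z$ for the conditional laws of $X$ and $Y$ given $Z=z$. Let $\mathbb P_{\mathcal O}$ be the uniform probability measure on the product of unit spheres $\mathcal O=\mathbb S^{d_x-1}\times\mathbb S^{d_y-1}$.

For $\omega=(r_x,r_y)\in\mathcal O$, put $X'=\langle r_x,X\rangle$ and $Y'=\langle r_y,Y\rangle$. The Rosenblatt transform [13] of the projected triplet is $S=(U,V,W)$, where

$$U=F_{X'|Z}(X'\mid Z),\qquad V=F_{Y'|Z}(Y'\mid Z),\qquad W=F_Z(Z).$$

### 2.2 Algorithm

**Base test: CIT.** Let $c_0=(13e^{-3}-40e^{-2}+13e^{-1})^{-1}>0$, and define

$$\kappa(a,b)=e^{-|a-b|}+e^{-a}+e^{a-1}+e^{-b}+e^{b-1}+2e^{-1}-4,$$

$$\Gamma\big((u,v,w),(u',v',w')\big)=c_0\,\kappa(u,u')\,\kappa(v,v')\,e^{-|w-w'|}.$$

With $S_i$ the transform of the $i$th observation, the population and sample indices are

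$$\rho(\omega)=\mathbb E\,\Gamma(S_1,S_2),\qquad \widehat\rho_n(\omega)=\frac1{n^2}\sum_{i,j=1}^n\Gamma(\widehat S_i,\widehat S_j).$$

The estimate $\widehat S_i=(\widehat U_i,\widehat V_i,\widehat W_i)$ uses a kernel $K$, a bandwidth $h$, and $K_h=K(\cdot/h)/h$. Its first coordinate is

$$\widehat U_i=\widehat F(X_i'\mid Z_i),\qquad \widehat F(x\mid z)=\frac{\sum_jK_h(z-Z_j)\mathbf 1\{X_j'\le x\}}{\sum_jK_h(z-Z_j)}.$$

The second is built in the same way from $Y'$, and $\widehat W_i=n^{-1}\sum_j\mathbf 1\{Z_j\le Z_i\}$. Since $U=\int\mathbf 1\{\langle r_x,x-X\rangle\le0\}\,\mu_Z(dx)$, and likewise for $V$, Fubini's theorem shows that $\rho$ is Borel on $\mathcal O$.

**Monte Carlo calibration.** A reference index $\widehat\rho_n^*$ is obtained by replacing the $\widehat S_i$ with $n$ independent uniform points of $[0,1]^3$. One pool of $B_n\ge1$ independent copies is drawn, independently of the data. It gives the $p$-values

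$$p_n(\omega)=\frac{1+\#\{b\le B_n:\widehat\rho_n^{*(b)}\ge\widehat\rho_n(\omega)\}}{B_n+1}.$$

**Bonferroni-max aggregation.** Let $\Omega_1,\dots,\Omega_k$ be i.i.d. with law $\mathbb P_{\mathcal O}$, independent of the data and the pool. The decision is

$$\phi_n=\mathbf 1\Big\{\min_{\ell\le k}p_n(\Omega_\ell)\le\alpha/k\Big\}.$$

Under an alternative, the Type II error is $\beta_n=\mathbb P(\phi_n=0)$.

### 2.3 Theoretical properties

Throughout this section, $\alpha\in(0,1)$ and $k\ge1$ are fixed, and $(B_n)$ is deterministic.

#### 2.3.1 Type I error control

As in [9], the level guarantee is inherited from the published scalar theory, which we now state.

**Assumption 2.1** (Scalar conditions of [3])**.**

A. $Z$ is continuous, and so are $F_{X'|Z}(\cdot\mid z)$ and $F_{Y'|Z}(\cdot\mid z)$ for each $z$ in its support.

B. $K$ is even and Lipschitz, with integral one. Its moments of orders $1,\dots,m-1$ vanish, and its $m$th moment is finite and nonzero.

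C. $nh^2/\log^2n\to\infty$ and $nh^{4m}\to0$.

D. On its support, the density $f_Z$ lies between two positive constants.

E. As functions of $z$, each of $f_Z(z)$, $F_{X'|Z}(x\mid z)f_Z(z)$ and $F_{Y'|Z}(y\mid z)f_Z(z)$ has a locally Lipschitz derivative of order $m-1$.

**Fact 2.2** (Cai et al. [3, Theorems 3–5]; Theorems 2–4 in the arXiv version)**.** *Fix $\omega$ such that Assumption 2.1 holds.*

*(i) If $X'\perp\!\!\!\perp Y'\mid Z$, then $n\widehat\rho_n(\omega)$ and $n\widehat\rho_n^*$ both converge in law to $\sum_j\lambda_j\chi_j^2$. Here the $\chi_j^2$ are independent chi-square variables with one degree of freedom, and the $\lambda_j$ are the eigenvalues of $\Gamma$ on $L^2([0,1]^3)$.*

*(ii) If $X'\not\perp\!\!\!\perp Y'\mid Z$ and $nh^{2m}\to0$, then $\sqrt n\{\widehat\rho_n(\omega)-\rho(\omega)\}$ has a centered normal limit. In particular,*

$$\widehat\rho_n(\omega)\to\rho(\omega)\quad\text{in probability.}\tag{1}$$

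**Theorem 2.3** (Type I error control; [9, Theorem 2.2])**.** *Let $P\in H_0$, and let Assumption 2.1 hold for almost every $\omega$. Then $\limsup_n\mathbb P(\phi_n=1)\le\alpha$ for every sequence $(B_n)$ of positive integers.*

See Appendix C.1 for the proof.

#### 2.3.2 Power analysis

**Assumption 2.4** (Densities)**.** Each of $(X,Z)$ and $(Y,Z)$ has a Lebesgue density.

Under this assumption we choose $\mu_z$ and $\nu_z$ absolutely continuous for every $z$. Hyperplanes are Lebesgue null, so all projected conditional distribution functions are continuous.

**Theorem 2.5** (Power of RP-CIT)**.** *Let $P\in H_1$ satisfy Assumption 2.4.*

*(a) There are $\epsilon_1>0$ and a Borel set $N\subseteq\mathcal O$ with $\mathbb P_{\mathcal O}(N)>0$ on which $\rho\ge\epsilon_1$.*

*(b) Let $N$ be any Borel subset of $\{\rho>0\}$ such that (1) holds for almost every $\omega\in N$, and put $\pi=\mathbb P_{\mathcal O}(N)$. If $1/(B_n+1)\le\alpha/k$ for all large $n$, then*

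$$\limsup_{n\to\infty}\beta_n\le(1-\pi)^k.$$

The proof, in Appendix C.2, uses no result from [3] or [9].

*Remark 2.6* (Relation to the original statement). Theorem 2.5 contains [9, Theorem 2.5]. Assumption 2.4 is Condition F of that paper, and its Conditions G and H are not needed. The original also assumes the hypotheses of Fact 2.2(ii) almost everywhere on $N$, whereas we assume only their consequence (1). Part (b) applies to every set allowed by part (a), including the neighborhood constructed in [9].

## 3 Extensions

Section 3.1 removes the consistency hypothesis for nonnegative kernels, and Section 3.2 lets $k$ grow. Both results are proved in Appendix C.3.

### 3.1 Nonnegative kernels

For kernels such as the Gaussian or Epanechnikov kernel, (1) requires no smoothness.

**Proposition 3.1** (Scalar consistency)**.** *Let Assumption 2.4 hold, and let $K$ be a bounded probability density with $K(0)>0$. If the bandwidths are deterministic with $h\to0$ and $nh\to\infty$, then (1) holds for every $\omega$.*

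In this case Theorem 2.5(b) applies with $N=\{\rho>0\}$ to every alternative satisfying Assumption 2.4.

### 3.2 Growing projection budgets

The following recovers [9, Corollary E.11]. It is the only place where we use a concentration inequality.

**Corollary 3.2** (Power with growing $k$)**.** *Let $P$, $N$ and $\epsilon_1$ be as in Theorem 2.5(a), put $\pi=\mathbb P_{\mathcal O}(N)$, and suppose (1) holds almost everywhere on $N$. Let $k=k_n$ be deterministic, with $\log k_n=o(n)$ and $1/(B_n+1)\le\alpha/k_n$ for all large $n$. Then $\beta_n\le(1-\pi)^{k_n}+o(1)$.*

## 4 Conclusion

Random projections retain conditional dependence with positive probability because characteristic functions are continuous. A consistent scalar index detects that dependence because the reference indices are nonnegative and have vanishing mean. Together these facts give the power bound for RP-CIT, with no continuity analysis of the index and no concentration bound.

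## A Related work

**The test and its index.** The procedure, both guarantees, and the reduction of power to the event of hitting an informative set are due to Jin et al. [9]. Cai et al. [3] introduced $\rho$ as a Cauchy-weighted distance between characteristic functions and showed that it characterizes CI. Lemma C.1 reproves that characterization along their lines.

**Projections of probability measures.** Identifying a law from its projections through characteristic functions goes back to Cramér and Wold [5]. The directions along which two laws agree are studied in [1, 6], and it is classical that they form a closed set. The unconditional counterpart of our capture step is the fact that sliced mutual information vanishes only under independence [8]. The conditionally independent copy that we use is familiar from conditional randomization tests [4].

**Monte Carlo tests and kernel estimates.** The exchangeability argument for plus-one $p$-values is standard [11]. Markov bounds on exceedance counts and first-moment bounds on resampled statistics are established tools for permutation tests [2, 12]. Proposition 3.1 is in the tradition of distribution-free consistency results for kernel regression [7].

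**Positioning of this note.** The tools above are not new. Our contribution is to show that they suffice for the power theorem, through the following replacements.

| Task | Proof in [9] | Proof here |
|---|---|---|
| One informative pair | Conditional characteristic functions, with versions chosen on countable dense sets (Lemma E.4) | Two ordinary characteristic functions differ at a point |
| Positive probability | Joint continuity of conditional distribution functions, then of $\rho$ (E.5–E.9) | They also differ near that point |
| Monte Carlo error | Feature map, McDiarmid's inequality and an order-statistic bound (Lemma E.10) | Markov's inequality and $\mathbb E\widehat\rho_n^*\le c_0/n$ |

The exceedance count also occurs in [9, Lemma E.10], where it is combined with an exponential tail bound. Appendix C.1 keeps the distribution comparison of [9], and merely fixes the directions first so that the comparison is made once. The first-hit decomposition in the proof of Corollary 3.2 is also from [9].

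## B Limitations

As in [9], all statements are pointwise in $P$ with fixed dimensions, and no quantitative lower bound on $\pi$ is given.

Theorem 2.3, like its original, relies on Fact 2.2(i), which is quoted and not rederived. A density bounded below on its support cannot be continuous on all of $\mathbb R$, so Condition E must be read on the support. We do not examine the resulting boundary effects in the scalar theory. The proof of Theorem 2.3 applies whenever the conclusion of Fact 2.2(i) holds for almost every projection. Theorem 2.5 and Section 3 do not depend on it.

## C Proofs

### C.1 Proof of Theorem 2.3

Put $\gamma=\alpha/k$, and fix $\omega$ satisfying Assumption 2.1. Since $X'$ and $Y'$ are functions of $X$ and $Y$ respectively, $X'\perp\!\!\!\perp Y'\mid Z$, so Fact 2.2(i) applies. Some $\lambda_j$ is nonzero because $\Gamma\ne0$, so the common limit has a continuous distribution function. Pólya's theorem then gives

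$$\delta_n:=\sup_t\big|\mathbb P\{\widehat\rho_n(\omega)>t\}-\mathbb P\{\widehat\rho_n^*>t\}\big|\to0.$$

Given the pool, the values of $\widehat\rho_n(\omega)$ for which $p_n(\omega)\le\gamma$ form a half-line $(t,\infty)$, possibly empty. Replacing $\widehat\rho_n(\omega)$ by one more independent reference index therefore changes $\mathbb P\{p_n(\omega)\le\gamma\}$ by at most $\delta_n$. After this replacement the $B_n+1$ values are exchangeable, so the probability is at most $\gamma$.

Hence $\limsup_n\mathbb P\{p_n(\omega)\le\gamma\}\le\gamma$ for almost every $\omega$. By the union bound and the reverse Fatou lemma,

$$\limsup_n\mathbb P(\phi_n=1)\le k\limsup_n\int_{\mathcal O}\mathbb P\{p_n(\omega)\le\gamma\}\,d\mathbb P_{\mathcal O}(\omega)\le\alpha.\qquad\square$$

### C.2 Proofs for the power analysis

**Lemma C.1** (The scalar index)**.** *We have $\widehat\rho_n^*\ge0$ and $\mathbb E\widehat\rho_n^*\le c_0/n$. Under Assumption 2.4, $\rho(\omega)\ge0$, with equality if and only if $X'\perp\!\!\!\perp Y'\mid Z$.*

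*Proof.* Let $\zeta,\zeta'$ be independent uniform variables on $[0,1]$, with characteristic function $\psi$. For $a,b\in[0,1]$, direct integration gives

$$\kappa(a,b)=e^{-|a-b|}-\mathbb Ee^{-|a-\zeta|}-\mathbb Ee^{-|b-\zeta|}+\mathbb Ee^{-|\zeta-\zeta'|}.$$

Thus $\mathbb E\kappa(\zeta,\zeta')=0$ and $\mathbb E\kappa(\zeta,\zeta)=1-2/e$. Only the diagonal terms contribute to the mean of $\widehat\rho_n^*$, which is therefore $c_0(1-2/e)^2/n$.

Let $\Lambda$ be the product of three standard Cauchy laws, and set

$$\xi_\theta(u,v,w)=\{e^{i\theta_1u}-\psi(\theta_1)\}\{e^{i\theta_2v}-\psi(\theta_2)\}e^{i\theta_3w}.$$

The Cauchy characteristic function is $e^{-|t|}$, so $\Gamma(s,s')=c_0\int\xi_\theta(s)\overline{\xi_\theta(s')}\,d\Lambda(\theta)$ on the cube. For any probability measure $Q$ on $[0,1]^3$, it follows that

$$\iint\Gamma\,dQ\,dQ=c_0\int\Big|\int\xi_\theta\,dQ\Big|^2d\Lambda(\theta).\tag{2}$$

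Taking $Q$ to be an empirical measure or the law of $S$ proves both nonnegativity claims.

Each of $U$ and $V$ is uniform given $Z$, and hence independent of the uniform variable $W$. Expanding $\xi_\theta$ gives

$$\mathbb E\xi_\theta(S)=\mathbb Ee^{i\langle\theta,S\rangle}-\psi(\theta_1)\psi(\theta_2)\psi(\theta_3).$$

This is continuous in $\theta$, so by (2), $\rho(\omega)=0$ exactly when $U,V,W$ are mutually independent. That holds if $X'\perp\!\!\!\perp Y'\mid Z$, because $U$ and $V$ are then independent uniforms given $Z$. For the converse, quantile functions give, almost surely,

$$Z=F_Z^{-1}(W),\qquad X'=F_{X'|Z}^{-1}(U\mid Z),\qquad Y'=F_{Y'|Z}^{-1}(V\mid Z).$$

So independence of $U,V,W$ implies that of $U,V,Z$, and then $X'\perp\!\!\!\perp Y'\mid Z$. $\square$

*Proof of Theorem 2.5.*

**(a) Capture.** Given $(X,Z)$, draw $\widetilde Y$ from $\nu_Z$, and write $\widetilde Y'=\langle r_y,\widetilde Y\rangle$. Then $X\perp\!\!\!\perp\widetilde Y\mid Z$, so under $H_1$ the laws of $(X,Y,Z)$ and $(X,\widetilde Y,Z)$ differ. Their characteristic functions differ at some point. Write that point as $(sr_x^\star,tr_y^\star,\tau)$, with $s,t,\tau\in\mathbb R$ and $(r_x^\star,r_y^\star)\in\mathcal O$. The continuous function

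$$D(\omega)=\mathbb Ee^{i(sX'+tY'+\tau Z)}-\mathbb Ee^{i(sX'+t\widetilde Y'+\tau Z)}$$

is therefore nonzero on a nonempty open subset of $\mathcal O$.

If $\rho(\omega)=0$, then $X'\perp\!\!\!\perp Y'\mid Z$ by Lemma C.1. In that case $(X',Y')$ and $(X',\widetilde Y')$ have the same product law given $Z$, so $D(\omega)=0$. Hence $\{\rho>0\}$ contains the open set $\{D\ne0\}$ and has positive measure. It is the union of the sets $\{\rho\ge1/j\}$, $j\ge1$, so one of these has positive measure. Take it as $N$, with $\epsilon_1=1/j$.

**(b) Detection.** Put $\gamma=\alpha/k$ and $q_n(\omega)=\mathbb P\{p_n(\omega)>\gamma\}$, and take $n$ large enough that $\gamma(B_n+1)\ge1$. For $\epsilon>0$, let $M$ count the reference indices that are at least $\epsilon$.

If $\widehat\rho_n(\omega)\ge\epsilon$ and $p_n(\omega)>\gamma$, then $1+M>\gamma(B_n+1)\ge1$. This forces $M\ge1$, and so $2M\ge1+M>\gamma B_n$. Since $\mathbb EM=B_n\mathbb P\{\widehat\rho_n^*\ge\epsilon\}$, Markov's inequality gives

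$$q_n(\omega)\le\mathbb P\{\widehat\rho_n(\omega)<\epsilon\}+\frac2\gamma\,\mathbb P\{\widehat\rho_n^*\ge\epsilon\}.\tag{3}$$

The last probability is at most $c_0/(n\epsilon)$, by Lemma C.1 and Markov's inequality. Taking $\epsilon=\rho(\omega)/2$ and using (1), we get $q_n(\omega)\to0$ for almost every $\omega\in N$.

If the test does not reject, then either all $k$ pairs miss $N$, or some pair lies in $N$ and has $p$-value above $\gamma$. Therefore

$$\beta_n\le(1-\pi)^k+k\int_Nq_n\,d\mathbb P_{\mathcal O},$$

and the integral tends to zero by bounded convergence. $\square$

### C.3 Proofs for the extensions

*Proof of Proposition 3.1.* Fix $\omega$. For $x\in\mathbb R\cup\{\infty\}$, put

$$g_x(z)=F_{X'|Z}(x\mid z)f_Z(z),\qquad\widehat g_x(z)=\frac1n\sum_{j=2}^nK_h(z-Z_j)\mathbf 1\{X_j'\le x\}.$$

Since $K_h$ is an approximate identity, $\mathbb E\widehat g_x=(1-1/n)K_h*g_x\to g_x$ in $L^1(\mathbb R)$. Also

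$$\int\operatorname{Var}\widehat g_x(z)\,dz\le\frac{\|K\|_\infty}{nh}\to0.$$

Thus $\widehat g_x\to g_x$ in $\mathbb P\otimes\mathrm{Leb}$-measure. As $Z_1$ has a density and is independent of $\widehat g_x$, it follows that $\widehat g_x(Z_1)\to g_x(Z_1)$ in probability.

The omitted term $j=1$ is at most $\|K\|_\infty/(nh)$, and $g_\infty(Z_1)=f_Z(Z_1)>0$ almost surely. Taking ratios gives $\widehat F(x\mid Z_1)\to F_{X'|Z}(x\mid Z_1)$ in probability for each $x$.

Every subsequence has a further subsequence along which this convergence holds almost surely for all rational $x$. The functions are monotone and the limit is continuous, so it then holds for all real $x$ simultaneously, including $x=X_1'$. Hence $\widehat U_1\to U_1$ in probability. The same argument applies to $\widehat V_1$, and the Glivenko–Cantelli theorem handles $\widehat W_1$. Because $K\ge0$, all the estimates lie in $[0,1]$, so $\mathbb E\|\widehat S_1-S_1\|\to0$.

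Let $\rho_n^\circ=n^{-2}\sum_{i,j}\Gamma(S_i,S_j)$. The kernel $\Gamma$ is Lipschitz on $[0,1]^6$, so exchangeability gives, for a constant $C$,

$$\mathbb E|\widehat\rho_n(\omega)-\rho_n^\circ|\le C\,\mathbb E\|\widehat S_1-S_1\|\to0.$$

Finally, $\rho_n^\circ$ has mean $\rho(\omega)+O(1/n)$ and variance $O(1/n)$, since its terms are bounded and terms with disjoint indices are independent. This proves (1). $\square$

*Proof of Corollary 3.2.* We use the bounded-differences inequality [10]: if changing any one of $n$ independent arguments changes $f$ by at most $c$, then $\mathbb P(f-\mathbb Ef\ge t)\le\exp\{-2t^2/(nc^2)\}$ for $t>0$.

For $f=\widehat\rho_n^*$ we may take $c=4L/n$, where $L=\max_{[0,1]^6}|\Gamma|$. Put $\epsilon=\epsilon_1/2$. Once $c_0/n\le\epsilon/2$, Lemma C.1 and this inequality give

$$\mathbb P\{\widehat\rho_n^*\ge\epsilon\}\le\exp\{-n\epsilon^2/(32L^2)\}.$$

Apply (3) with $\gamma=\alpha/k_n$. Since $\log k_n=o(n)$, we again have $q_n\to0$ almost everywhere on $N$. Splitting according to the first $j$ with $\Omega_j\in N$ yields

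$$\beta_n\le(1-\pi)^{k_n}+\sum_{j=1}^{k_n}(1-\pi)^{j-1}\int_Nq_n\,d\mathbb P_{\mathcal O}\le(1-\pi)^{k_n}+\frac1\pi\int_Nq_n\,d\mathbb P_{\mathcal O}.$$

The last integral tends to zero by bounded convergence. $\square$
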